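# Optimal Aggregation of Exercise Policies for American Puts from a Single Price History

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exercise policies for American options are often trained and compared by cutting one price history into overlapping windows. A history of $n$ days gives $n$ windows of maturity $T$, but only $N=n/T$ disjoint ones, and standard guarantees for choosing among $M$ policies are of order $\sqrt{\log M/N}$. We show that for at-the-money puts the overlap improves the rate itself. We give an efficient algorithm whose expected payoff per option is within $\log M/N+\sqrt{\log M/n}$ of that of the best of $M$ arbitrary policies, up to a factor polylogarithmic in $\min(N,T)$. We assume a positive interest rate, a bounded drift, and conditionally sub-Gaussian returns whose variance is bounded away from zero. No Markov, stationarity, mixing or margin condition is needed. Lower bounds for large $T$ show that this rate is optimal up to the logarithmic factor. They also show that neither disjoint windows nor hold-out selection can improve on $N^{-1/2}$ in the worst case.

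## 1 Introduction

The holder of an *American put* may sell a stock for a fixed strike price on any day up to maturity. An *exercise policy* decides when to do so. Policies can be computed from sample paths by regression (Longstaff and Schwartz 2001; Tsitsiklis and Van Roy 2001) or by least-squares policy iteration (Li et al. 2009). Each choice of method, basis functions and price model produces a different policy, and real data must decide between them.

A stock has only one history. Li et al. (2009) therefore start a new at-the-money option on every day of that history, rescale the resulting overlapping windows, and average payoffs over them. Their performance bound, however, is stated for independent trajectories. They leave model selection as future work, and suggest comparing candidate policies on held-out data, since any exercise policy can be replayed on observed prices. This raises two questions: how much are overlapping windows worth, and what is the best way to use them?

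This paper answers both questions, up to logarithmic factors. Our first contribution is an algorithm that combines $M$ arbitrary policies over $n$ overlapping windows of length $T$. For prices with bounded drift and bounded, nondegenerate volatility, and a positive interest rate, its total expected regret is
$$\tilde O\big(T\log M+\sqrt{n\log M}\big).$$
The second term is the usual one for $n$ independent observations. The dependence between windows costs only the additive first term. Our second contribution is a set of lower bounds. Both terms are necessary, while any method that selects one of the candidates, as hold-out validation does, can lose order $\sqrt{nT}$.

There are several lines of related work. Kohler and Walk (2013) learn an optimal stopping rule from one stationary ergodic sequence and prove consistency, without a rate. For $N$ independent trajectories, Goel et al. (2017) obtain the rate $N^{-1/2}$ for policy search, and Belomestny (2011) obtains faster rates under a margin condition. Farahmand and Szepesvári (2011) select among value functions by their Bellman errors. Our problem is also one of prediction with feedback delayed by $T$ rounds, where the optimal regret for general payoffs is $\sqrt{nT\log M}$ (Weinberger and Ordentlich 2002; Joulani et al. 2013). We know of no earlier improvement of this bound for overlapping options.

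We borrow several ideas. Aggregation is known to beat selection when the loss is curved (Juditsky et al. 2008), and we use a second-order analysis of exponential weights (Cesa-Bianchi et al. 2007). Ordering the exercise times of puts by strike is central to Bank and Föllmer (2003). We obtain curvature by creating such an ordering with patience sorting (Aldous and Diaconis 1999). This requires a bound on increasing subsequences of the price path. Angel et al. (2017) give one for independent steps, and Bass and Burdzy (2001) study the related problem of Brownian local time on families of curves. We prove the version for dependent steps that we need.

Sections 2 and 3 describe the price process and the learning problem, and Section 4 presents the algorithm. Upper and lower bounds are stated in Sections 5 and 6. All proofs are in the Appendix.

## 2 Price processes

Time is measured in days, and $T\ge2$ is the maturity. The price $S_t=e^{X_t}$, with $S_0=1$, is adapted to a filtration $(\mathcal F_t)$. The daily discount factor is $\gamma=e^{-\rho/T}$, so $\rho$ is the interest rate over one maturity.

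**Assumption A($\kappa$).** For some $\kappa\ge1$ we have $1/\kappa\le\rho\le\kappa$ and
$$X_{t+1}-X_t=\frac{m_t}{T}+\frac{\xi_{t+1}}{\sqrt T}.$$
Here $m_t$ is $\mathcal F_t$-measurable with $|m_t|\le\kappa$, and for all real $\lambda$,
$$\mathbb E[\xi_{t+1}|\mathcal F_t]=0,\qquad \mathbb E[\xi_{t+1}^2|\mathcal F_t]\ge\kappa^{-2},\qquad \mathbb E[e^{\lambda\xi_{t+1}}|\mathcal F_t]\le e^{\kappa^2\lambda^2/2}.$$

The assumption covers geometric Brownian motion and binomial models. It also covers GARCH and stochastic volatility models with Gaussian innovations, provided the volatility is kept between two positive constants and the drift is bounded. Within these bounds the law may depend on time and on the past in any way. Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change from line to line.

## 3 Learning exercise policies from overlapping windows

Let $n=NT$ with $N$ a positive integer. Option $u\in\{0,\dots,n-1\}$ is a put issued on day $u$ with strike $S_u$. It is *live* on days $u,\dots,u+T$. After rescaling, exercise on day $t$ pays
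$$g_u(t)=\gamma^{t-u}(1-S_t/S_u)_+ ,$$
and $g_u(\infty)=0$ stands for no exercise. A *policy* is a family $\tau=(\tau_u)$ of stopping times with $\tau_u\in\{u,\dots,u+T,\infty\}$. Its total payoff is $G(\tau)=\sum_u g_u(\tau_u)$.

We are given $M\ge2$ candidate policies $\tau^1,\dots,\tau^M$. They are arbitrary. For example, they may be learning algorithms that are retrained every day. On each day the learner sees the price and the candidates' decisions, and then makes its own. The regret of its policy $\hat\tau$ is
$$\mathrm{Reg}=\mathbb E\Big[\max_j G(\tau^j)-G(\hat\tau)\Big].$$
The learner may randomize, so we let it exercise fractions of an option. If $y_u(t)$ is the fraction exercised by day $t$, stopping when $y_u$ first exceeds an independent uniform variable gives the same expected payoff.

We first normalize the candidates. An exercise with $S_t\ge S_u$ is cancelled, and an unexercised option with $S_{u+T}<S_u$ is exercised at expiry. This cannot decrease a candidate's payoff, so it suffices to compete with the normalized candidates.

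## 4 Algorithm

Consider two live puts $u<v$ with $S_u>S_v$. Suppose a plan exercises one unit of $v$ today, on day $t$, and one unit of $u$ on a later day $t'$, both in the money. The two dates can be exchanged, because $v$ expires after $u$. The exchange gains at least $(S_u-S_v)(\gamma^t-\gamma^{t'})$ on every price path. Our algorithm mixes the candidates and then makes such exchanges systematically. It has two parameters, a learning rate $\eta\le1/T$ and a resolution $h\in\{1,\dots,T\}$.

### 4.1 Weights

Split the options into $N$ *blocks* of $T$ consecutive issue dates. Let $G^j_b\in[0,T]$ be the payoff of candidate $j$ on block $b$. Block $b$ uses the weights
$$p_b(j)\propto\exp\Big(\eta\sum_{b'<b,\ b-b'\text{ even}}G^j_{b'}\Big),$$
which are known on its first day. For an option $u$ in the block, let
$$q_u(t)=\sum_jp_b(j)\,\mathbb I\{\tau^j_u\le t\}$$
be the fraction exercised by the *mixture* up to day $t$.

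### 4.2 Queues

Put $s=\sqrt{h/T}$. The *level* of option $u$ is $z_u=\lfloor X_u/s\rfloor$, and its *type* is the pair $(\lfloor X_u\rfloor,\ z_u\bmod 2)$. The *scales* are $\ell=h,2h,\dots,2^Jh$, where $J\ge0$ is the least integer with $2^Jh\ge T$.

For each scale $\ell$, cut the block into consecutive *intervals* of $\ell$ issue dates, the last of which may be shorter. Within each interval and type, sort the options into queues as they arrive. Option $u$ joins the earliest-created queue whose last member has level greater than $z_u$. If there is no such queue, it opens a new one.

Along a queue, expiry dates increase and log-strikes decrease in steps larger than $s$. All strikes in a queue are within a factor $e$ of each other.

### 4.3 Exercise

Write $g_u(t)=a_u\gamma^t(S_u-S_t)_+$, so that option $u$ consists of $a_u=\gamma^{-u}/S_u$ units of an ordinary put. On day $t$, in each queue, the mixture exercises $\sum_ua_u(q_u(t)-q_u(t-1))$ units. The algorithm exercises the same number of units, but takes them from the live members of the queue, *oldest first*. Lemma 1 shows that enough units are always available.

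This defines one fractional policy for each scale, and the algorithm plays their average. Apart from running the candidates, it takes $O(T(M+\log T))$ operations per day.

## 5 Theoretical results

Let $L=1+\log\min(N,T)$. The following is our main theorem.

**Theorem 1 (Regret on overlapping windows).** *There are choices of $\eta$ and $h$, depending only on $\kappa,T,N,M$, such that under Assumption A($\kappa$), for any $M$ candidate policies, the algorithm of Section 4 satisfies*
$$\frac{\mathrm{Reg}}{n}\le CL^8\left(\frac{\log M}{N}+\sqrt{\frac{\log M}{n}}\right).$$

When $N\le T\log M$ the first term dominates, and the rate is the square of the usual $\sqrt{\log M/N}$. For longer histories the second term dominates, and the windows behave like $n$ independent observations. For fixed $N$ the bound does not grow with the number of exercise dates.

The reason is as follows. Exponential weights lose an amount proportional to the variance of the candidates' payoffs. A large variance requires the candidates to disagree on many options. A price path of $T$ days has no nondecreasing subsequence much longer than $\sqrt T$, so a block splits into about $\sqrt T$ queues. Candidates that disagree on many more than $\sqrt T$ options must therefore disagree repeatedly within queues. Their mixture then exercises those queues out of order, and the profit from restoring the order pays for the variance. A disagreement on about $\sqrt T$ options per block remains unpaid, and it produces the term $\sqrt{\log M/n}$.

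The theorem also applies to a holder of just one option, who can replay the other windows on observed prices.

**Corollary 1 (A single option).** *In addition to A($\kappa$), suppose that the returns, together with any covariates used by the candidates, form a strictly stationary two-sided sequence. Suppose that each candidate applies the same rule to every window, with expected payoff $v_j$. Given the prices and the candidates' decisions over the last $n$ days, an at-the-money put issued today can be exercised with expected payoff at least*
$$\max_jv_j-CL^8\big(\log M/N+\sqrt{\log M/n}\big).$$

Neither mixing nor ergodicity is required. The next corollary treats exercise boundaries that are linear in $d$ features, such as functions of time and volatility forecasts. Its algorithm is not efficient in $d$.

**Corollary 2 (Linear boundaries).** *In addition to A($\kappa$), suppose that $\xi_{t+1}$ has a conditional density bounded by $\kappa$. Let $\varphi(u,t)\in\mathbb R^d$ be $\mathcal F_{t-1}$-measurable with norm at most one. Let $\tau^w_u$ be the first $t>u$ with $X_t-X_u\le w^{\mathsf T}\varphi(u,t)$, capped at $u+T$. For $B\ge1$ and $d'=d\log(3Bn^3)$, there is a policy $\hat\tau$, not depending on the law of the prices, with*
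$$\sup_{\|w\|\le B}\frac{\mathbb E[G(\tau^w)-G(\hat\tau)]}{n}\le CL^8\big(d'/N+\sqrt{d'/n}\big).$$

## 6 Lower bounds

A *selector* commits each option, on its issue date, to one of the given candidates. The choice may be random and may use all past prices. Hold-out validation is a selector.

**Theorem 2 (Lower bounds).** *There are absolute constants $\kappa_0,T_0,c>0$ with the following property. Let $T\ge T_0$ be a multiple of four, and let $N,M\ge2$.*

*(a) For every algorithm there are a price process satisfying A($\kappa_0$) and $M$ candidates such that*
$$\frac{\mathrm{Reg}}{n}\ge c\min\Big\{1,\ \frac{\log M}{N}+\sqrt{\frac{\log M}{n}}\Big\}.$$

*(b) If only the disjoint windows $u=0,T,\dots,(N-1)T$ are played, every algorithm has worst-case regret per option at least $c\min\{1,\sqrt{\log M/N}\}$ under A($\kappa_0$).*

*(c) There are two fixed candidates such that every selector has $\mathrm{Reg}/n\ge c/\sqrt N$ under some geometric Brownian motion satisfying A($\kappa_0$).*

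Part (a) shows that Theorem 1 is minimax optimal up to the factor $L^8$. Part (b) shows that the improvement is due to the overlap. Part (c) shows that it cannot be obtained by identifying the best candidate, which is statistically harder than matching its payoff.

## 7 Conclusions

For at-the-money puts under Assumption A, we have determined, up to logarithmic factors, how well exercise policies can be combined using one price history. The optimal rate exploits the overlap between windows, and hold-out selection does not attain it.

Our guarantees concern payoffs under the law that generates the data, and they are relative to the given candidates. They do not yield arbitrage-free prices. The constants and the power of $L$ are far from optimized, and we make no claim about performance on short histories. Removing the logarithmic gap, allowing unbounded volatility, and treating path-dependent payoffs remain open.

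## Appendix

In A.1–A.3 we fix a block and count days from its first day. We condition on $\mathcal F_0$, so that the weights $p$ are fixed. All options in the block expire by day $t_*=2T-1$. We write $\langle\cdot\rangle$ for the average over two candidates $i,j$ drawn independently from $p$. For a set $A$ of options, $\Delta_{ij}(A,t)$ is the number of members of $A$ that exactly one of $i,j$ has exercised by day $t$.

### A.1 The gain from sorting

Consider a queue with members $u_1<u_2<\cdots$ and strikes $K_k=S_{u_k}$. We index $a$, $q$ and the algorithm's exercised fractions $y$ by position in the queue. Members not yet issued have $y=q=0$. Define $F_0=0$ and
$$F_k(t)=K_1\sum_{l\le k}a_l\big(y_l(t)-q_l(t)\big).$$
Note that $K_1a_l\ge1$.

For an interval $I$ at some scale, let $W_I$ be its number of queues. Let $\Phi_I(t)$ be the sum of $F_k(t)$ over all positions of all these queues. Let $\Gamma_I$ be the payoff on $I$ of the policy of that scale, minus that of the mixture.

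**Lemma 1.** *The following hold on every price path.*

*(a) The exercise rule is feasible, $F_k(t)\ge0$, and $F_k(t)=0$ at the last position of each queue.*

*(b) $\Gamma_I\ge cs\big(T^{-1}\sum_{t<t_*}\Phi_I(t)+\Phi_I(t_*)\big)$.*

*(c) Let $t_0\le t\le t_*$ and $A\subset I$. Suppose that $u+T\ge t_0$ for all $u\in A$, and that no candidate exercises a member of $A$ on days $t_0+1,\dots,t$. Then*
$$\langle\Delta_{ij}(A,t)^2\rangle\le24W_I\Phi_I(t)+3W_I^2 .$$

*Proof.* (a) We use induction on $t$. Let the live positions on day $t$ be $\alpha,\dots,\beta$. Since $F_\beta(t-1)=0$, the algorithm's remaining live units exceed the mixture's by $F_{\alpha-1}(t-1)/K_1\ge0$. The rule is therefore feasible.

On day $t$, $F_k$ is unchanged for $k<\alpha$ and remains zero for $k\ge\beta$. Let $\alpha\le k<\beta$. If the algorithm exercises nothing beyond position $k$ on that day, $F_k$ does not decrease. Otherwise $y_\alpha(t)=\dots=y_k(t)=1$, so $F_k(t)\ge F_{\alpha-1}(t)\ge0$.

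(b) The mixture exercises only in the money, so it receives $\gamma^t(K_k-S_t)$ per unit. The algorithm receives at least this amount per unit. Both exercise equally many units each day, so the terms containing $S_t$ cancel. The gain on one queue is thus at least $\sum_{t=0}^{t_*}\gamma^t(D(t)-D(t-1))$, where $D(-1)=0$ and
$$D(t)=\sum_ka_kK_k\big(y_k(t)-q_k(t)\big)=\sum_k\frac{K_k-K_{k+1}}{K_1}F_k(t)\ge\frac se\sum_kF_k(t).$$
The last two sums omit the final position. Summation by parts turns the lower bound on the gain into
$$(1-\gamma)\sum_{t<t_*}\gamma^tD(t)+\gamma^{t_*}D(t_*).$$
Now use $1-\gamma\ge c/T$ and $\gamma^{t_*}\ge c$.

(c) We first show that
$$F_k(t)\ge\min\Big\{\sum_{l\le k,\ u_l+T\ge t_0}(1-q_l(t)),\ \ \sum_{l>k}q_l(t_0)\Big\}.\tag{1}$$
Let $k'$ be the largest position at most $k$ with $y_{k'}(t)<1$, or $k'=0$ if there is none. Then
$$F_k(t)\ge F_{k'}(t)+\sum_{k'<l\le k}(1-q_l(t)).$$
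If $k'=0$ or $u_{k'}+T<t_0$, this gives the first bound in (1).

Otherwise put $t_1=\min(t,u_{k'}+T)\ge t_0$. By the oldest-first rule, the algorithm has exercised nothing beyond position $k'$ up to day $t_1$. Also, $F_{k'}$ is constant after member $k'$ expires. Hence
$$F_{k'}(t)=F_{k'}(t_1)=K_1\sum_{l>k'}a_lq_l(t_1),$$
which gives the second bound.

Now renumber the members of $A$ in this queue as $1,2,\dots$, if there are any. For them $q_l(t_0)=q_l(t)$, which we call $q_l$. By (1), the value of $F$ at the $k$th of them is at least $\min(\alpha_k,\beta_k)$, where
$$\alpha_k=\sum_{l\le k}(1-q_l),\qquad\beta_k=\sum_{l>k}q_l .$$
The sequence $\alpha_k$ is nondecreasing, while $\beta_k$ is nonincreasing and ends at zero. Let $v$ be the first index with $\alpha_v\ge\beta_v$. Then
$$\sum_k\min(\alpha_k,\beta_k)=\sum_{l<v}(v-l)(1-q_l)+\sum_{l>v}(l-v)q_l\ \ge\ \frac14\sum_jp(j)w_j^2 .$$
Here $w_j$ counts the indices $l<v$ that candidate $j$ has not exercised, together with the indices $l>v$ that it has exercised. The inequality holds because the distances from $v$ of $w$ distinct integers other than $v$ sum to at least $w^2/4$.

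In this queue, candidates $i$ and $j$ disagree on at most $w_i+w_j+1$ members of $A$. Sum over the $W_I$ queues, apply the Cauchy–Schwarz inequality, and average over $i,j$. ∎

### A.2 The number of queues

Put $\Lambda=1+\log(T/h)$, and note that $J+1\le C\Lambda$.

**Lemma 2.** *There is an event $E$ of probability at least $1-Cs^2$ on which*

*(a) $|X_t-X_{t'}|\le C\sqrt{\Lambda\max(|t-t'|,h)/T}$ for all $0\le t,t'\le2T$;*

*(b) $W_I\le C\Lambda^{9/2}\sqrt{\ell h}$ for every scale $\ell$ and every interval $I$ of that scale.*

*Proof.* We discard at most $C\Lambda T/h$ events, each of probability at most $2e^{-3\Lambda}$. Their total probability is at most $Ch/T=Cs^2$.

(a) Take a multiple $t_0\le2T$ of $h$ and a length $\ell=2^kh\le8T$. The maximal inequality for sub-Gaussian martingales and the bound on the drift give
$$\max_{0\le v\le\ell}|X_{t_0+v}-X_{t_0}|\le C\sqrt{\Lambda\ell/T}$$
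outside one such event. Any $t\le t'$ lie in a range of this form with $\ell\le2(t'-t+h)$.

(b) When an option joins the $k$th queue of its type, with $k\ge2$, the last member of queue $k-1$ is older and has no greater level. Following these links backward shows that the number of queues of one type is at most the length of a longest subsequence of $I$ with nondecreasing levels. By (a) there are at most $C\sqrt\Lambda$ types. It suffices to bound that length by $C\Lambda^4\sqrt{\ell h}$.

*Step 1: rescaling.* Let $I$ start on day $t_0$. Put $D=\ell/h$ and $Y_k=(X_{t_0+kh}-X_{t_0})/s$ for $0\le k\le D$. Then
$$Y_{k+1}-Y_k=\delta_k+\zeta_{k+1},\qquad|\delta_k|\le\kappa s,$$
where $\zeta_{k+1}$ is $h^{-1/2}$ times a sum of $h$ consecutive variables $\xi_t$.

Given $\mathcal F_{t_0+kh}$, the variable $\zeta_{k+1}$ is centered, has the sub-Gaussian bound of Assumption A, and has variance at least $\kappa^{-2}$. Its fourth moment is bounded, so Hölder's inequality gives $\mathbb E\zeta^+=\mathbb E\zeta^-\ge c$. The Paley–Zygmund inequality then gives, conditionally,
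$$\mathbb E\min(\zeta^\pm_{k+1},1)^2\ge c.\tag{2}$$

Let $R$ be a power of two of order $\sqrt{\Lambda D}$, with a constant large enough that (a) implies $|X_t-X_{t_0}|/s\le R-1$ for $t_0\le t\le t_0+\ell$. There are $P\le C\Lambda$ values $r\in\{1,2,4,\dots,R\}$. For each of them, let $\Theta_r$ be the set of nondecreasing sequences $(\theta_0,\dots,\theta_{D-1})$ with values in $r\mathbb Z\cap[-R,R]$. Then
$$\log|\Theta_r|\le(2R/r)\log(D+1)\le C\Lambda R/r .$$
Define
$$n_r(\theta)=\#\{k<D:|Y_k-\theta_k|\le r\},\qquad Z=\max_r\max_{\theta\in\Theta_r}n_r(\theta)/r .$$
We will show that $Z\le CR\Lambda^3$.

*Step 2: a discrete Tanaka inequality.* Let $\psi_r$ be the convex function with $\psi_r(0)=0$ whose derivative is $x/r$ clipped to $[-1,1]$. Fix $\theta\in\Theta_r$. Put $\theta_D=\theta_{D-1}$ and $x_k=Y_k-\theta_k$, and define
$$\Sigma_r(\theta)=\sum_{k<D}\psi_r'(x_k)\zeta_{k+1},\qquad V_k=\psi_r(x_k+\zeta_{k+1})-\psi_r(x_k)-\psi_r'(x_k)\zeta_{k+1}\ge0 .$$
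Since $\psi_r$ is 1-Lipschitz,
$$\psi_r(x_k+\zeta_{k+1})\le\psi_r(x_{k+1})+|\delta_k|+\theta_{k+1}-\theta_k .$$
Summing, and using (a) and $sD\le\sqrt{2D}$, we obtain
$$\sum_kV_k\le CR+|\Sigma_r(\theta)|.$$

Define $U_k=\min(\zeta_{k+1}^-,1)^2$ if $0\le x_k\le r$, and $U_k=\min(\zeta^+_{k+1},1)^2$ if $-r\le x_k<0$. Otherwise put $U_k=0$. The function $\psi_r$ is quadratic on $[-r,r]$, so $V_k\ge U_k/(2r)$.

By (2) and the inequality $e^{-x}\le1-x/2$ on $[0,1]$, the variable $\exp(c\,n_r(\theta)-\sum_kU_k)$ has mean at most one. A union bound gives $\sum_kU_k\ge c\,n_r(\theta)-C\Lambda R/r$ for all $\theta\in\Theta_r$, outside one discarded event for each $r$. Consequently, for some $c_1>0$ depending only on $\kappa$,
$$c_1\,n_r(\theta)/r\le C\Lambda R+|\Sigma_r(\theta)|.\tag{3}$$

*Step 3: chaining.* For $r<R$, let $\theta'\in\Theta_{2r}$ be $\theta$ rounded down to $2r\mathbb Z$. The predictable variable
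$$\chi_k=\psi_r'(Y_k-\theta_k)-\psi_{2r}'(Y_k-\theta'_k)$$
has absolute value at most two, and it vanishes unless $|Y_k-\theta'_k|\le2r$. Hence $\sum_k\chi_k^2\le8rZ$.

For each real $\lambda$, the variable $\exp(\lambda\sum_k\chi_k\zeta_{k+1}-\lambda^2\kappa^2\sum_k\chi_k^2/2)$ has mean at most one. Take $\lambda=\pm c_1/(8\kappa^2rP)$ and apply a union bound over $\Theta_r$. Outside one discarded event for each $r$,
$$|\Sigma_r(\theta)-\Sigma_{2r}(\theta')|\le\frac{c_1Z}{2P}+CP\Lambda R\qquad\text{for all }\theta\in\Theta_r .$$
At the top value $r=R$, the sub-Gaussian bound directly gives $|\Sigma_R(\theta)|\le C\sqrt{D\Lambda}\le CR$ for all $\theta\in\Theta_R$, outside one more event.

Adding these inequalities along successive roundings gives
$$|\Sigma_r(\theta)|\le c_1Z/2+CR\Lambda^3$$
for all $r$ and $\theta$. Substituting in (3) and maximizing proves $Z\le CR\Lambda^3$.

*Step 4: subsequences.* Take a subsequence of $I$ with nondecreasing levels. For each group of days $[t_0+kh,t_0+(k+1)h)$ that it visits, choose one member $u$. By (a), the number $z_u-X_{t_0}/s$ is within $C\sqrt\Lambda$ of $Y_k$.

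Choose a power of two $r$ of order $\sqrt\Lambda$ that is at least twice this bound. We may assume $r\le R$ by enlarging the constant in $R$. Round the chosen numbers to the nearest points of $r\mathbb Z$, and extend them monotonically to the other groups. This gives $\theta\in\Theta_r$ with $|Y_k-\theta_k|\le r$ at every visited group. The length of the subsequence is therefore at most
$$hrZ\le Ch\Lambda^4\sqrt D=C\Lambda^4\sqrt{\ell h}.\qquad∎$$

### A.3 The gain pays for the variance

Let $G^j$ be the payoff of candidate $j$ on the block. The algorithm's gain over the mixture is
$$\Gamma=\frac1{J+1}\sum_I\Gamma_I\ge0,$$
where the sum runs over the intervals of all scales.

**Lemma 3.** *There is $C_0\ge1$, depending only on $\kappa$, such that*
$$\mathbb E\langle(G^i-G^j)^2\rangle\le C_0\big(\Lambda^8T\,\mathbb E\Gamma+\Lambda^{12}hT\big).$$

*Proof.* Fix a $C^2$ function $f$ with $f(x)=1-e^x$ for $x\le0$ and with $f,f',f''$ bounded. Put $\phi_u(t)=\gamma^{t-u}f(X_t-X_u)$. By Taylor's formula and Assumption A, the increment $\phi_u(t+1)-\phi_u(t)$ has conditional mean and conditional second moment at most $C/T$ in absolute value.

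Let $e^j_u(t)=\mathbb I\{\tau^j_u\le t\}$. Since $\phi_u(u)=0$ and candidates exercise only in the money,
$$g_u(\tau^j_u)=\sum_{t=u}^{u+T-1}(1-e^j_u(t))\big(\phi_u(t+1)-\phi_u(t)\big)-(1-e^j_u(t_*))\,\phi_u(u+T).$$
Accordingly write $G^i-G^j=A_{ij}+B_{ij}$, where $A_{ij}$ collects the increments and $B_{ij}$ collects the terminal terms.

*The increments.* Let $A_t=\{u:u\le t<u+T\}$. The day-$t$ term of $A_{ij}$ has conditional mean at most $C\Delta_{ij}(A_t,t)/T$ in absolute value, and conditional variance at most $C\Delta_{ij}(A_t,t)^2/T$. Orthogonality of martingale differences and the Cauchy–Schwarz inequality give
$$\mathbb EA_{ij}^2\le\frac CT\sum_{t<t_*}\mathbb E\,\Delta_{ij}(A_t,t)^2 .$$

At the largest scale the block is a single interval $I$, and $W_I\le C\Lambda^{9/2}sT$ on $E$. Apply Lemma 1(c) with $t_0=t$, followed by Lemma 1(b). On $E$ this gives
$$\frac1T\sum_{t<t_*}\langle\Delta_{ij}(A_t,t)^2\rangle\le C\big(W_I\Gamma_I/s+W_I^2\big)\le C\big(\Lambda^{11/2}T\Gamma+\Lambda^9hT\big).$$
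Outside $E$ the left side is at most $2T^2$, which contributes at most $Cs^2T^2=ChT$ to the expectation.

*The terminal terms.* An option that ends in the money has been exercised by every candidate, so it contributes nothing. For any other option, let $o_u\in\{1,\dots,T+1\}$ be the number of final consecutive days of its life with $S_t\ge S_u$. On day $\max(u,u+T-o_u)$ the price is at most $S_u$. Hence, on $E$,
$$|\phi_u(u+T)|\le C(X_{u+T}-X_u)\le C\sqrt{\Lambda\max(o_u,h)/T}.$$
Options with $o_u<h$ contribute at most $CsT\sqrt\Lambda$ in total.

Every remaining option satisfies $\ell\le o_u<2\ell$ for one scale $\ell$. For an interval $I$ of that scale, put
$$A^I=\{u\in I:\ell\le o_u<2\ell\},\qquad t_0=\min I+T .$$
No member of $A^I$ expires before $t_0$. No candidate exercises a member $u$ after day $u+T-o_u$, and this day is earlier than $t_0$. Lemma 1(c) therefore applies with $t=t_*$. Together with Lemmas 1(b) and 2(b), it gives on $E$
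$$\langle\Delta_{ij}(A^I,t_*)^2\rangle\le C\big(\Lambda^{9/2}T\Gamma_I+\Lambda^9\ell h\big).$$

There are at most $C\Lambda$ scales, and at most $3T/\ell$ intervals of scale $\ell$. Two applications of the Cauchy–Schwarz inequality give
$$B_{ij}^2\le C\Lambda hT+C\Big(\sum_\ell\sqrt{\Lambda\ell/T}\sum_{I\text{ of scale }\ell}\Delta_{ij}(A^I,t_*)\Big)^2\le C\Lambda hT+C\Lambda^2\sum_I\Delta_{ij}(A^I,t_*)^2 .$$
Thus $\langle B_{ij}^2\rangle\le C(\Lambda^{15/2}T\Gamma+\Lambda^{12}hT)$ on $E$. Outside $E$ we use $|B_{ij}|\le CT$, which again contributes at most $ChT$. ∎

### A.4 Proofs of Theorem 1 and its corollaries

Let $\bar G_b$ and $\sigma_b^2$ be the mean and variance of $G^j_b$ under $p_b$, and let $\Gamma_b$ be the gain on block $b$. Since $\eta T\le1$ and $e^x\le1+x+x^2$ for $|x|\le1$,
$$\log\sum_jp_b(j)e^{\eta G_b^j}\le\eta\bar G_b+\eta^2\sigma_b^2 .$$
The left sides telescope over the even blocks, and separately over the odd blocks. Hence
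$$\max_jG(\tau^j)\le\frac{2\log M}{\eta}+\sum_b\big(\bar G_b+\eta\sigma_b^2\big).$$
The algorithm earns $\sum_b(\bar G_b+\Gamma_b)$, and $\sigma_b^2=\frac12\langle(G^i_b-G^j_b)^2\rangle$. Lemma 3 therefore gives
$$\mathrm{Reg}\le\frac{2\log M}{\eta}+(\eta C_0\Lambda^8T-1)\sum_b\mathbb E\Gamma_b+\eta C_0\Lambda^{12}hn .$$
Choose
$$h=\min\Big\{T,\Big\lceil\frac{T\log M}{N}\Big\rceil\Big\},\qquad\frac1\eta=C_0\Lambda^8\Big(T+\sqrt{n/\log M}\Big).$$
The middle term is then nonpositive. Since $hn\le n+T^2\log M$, the other two terms are at most $C\Lambda^8(T\log M+\sqrt{n\log M})$. Finally, $T/h\le\min(T,N/\log2)$, so $\Lambda\le2L$. This proves Theorem 1. ∎

For Corollary 1, draw $U$ uniformly from $\{0,\dots,n-1\}$. Start the algorithm $U$ days before today, with prices normalized on that day, and follow its decision for option $U$. By stationarity, the expected payoff equals $\mathbb EG(\hat\tau)/n$ for a run started on day zero. This is at least $\max_jv_j-\mathrm{Reg}/n$. ∎

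For Corollary 2, use as candidates an $n^{-3}$-net of the ball, which can be chosen with at most $(3Bn^3)^d$ points. Given $\mathcal F_{t-1}$, the density of $X_t$ is at most $\kappa\sqrt T$. So $w$ and its nearest net point treat a given option differently with probability at most $\kappa T^{3/2}n^{-3}$. Their expected total payoffs differ by at most $\kappa$. ∎

### A.5 Proof of Theorem 2

Here all constants are absolute and $T$ is large.

**A family of markets.** Let $\rho=1/2$ and $\varepsilon=T^{-1/2}$. The log-price moves by $\pm\varepsilon$, and moves up with probability $(1+m_t\varepsilon)/2$, where $|m_t|\le20$. Assumption A(20) holds. For any strike $K$,
$$\gamma\,\mathbb E[K-S_{t+1}|\mathcal F_t]-(K-S_t)=-\frac1T\Big(\frac K2+m_tS_t+O\Big(\frac{K+S_t}T\Big)\Big).\tag{4}$$
In particular, the left side is at least $cK/T$ if $m_t=-20$ and $S_t\ge K/20$.

Define $w(x)=1-e^x$ for $x\le-\log2$, and $w(x)=e^{-x}/4$ otherwise. This $C^1$ function dominates $(1-e^x)_+$ and satisfies $w''\le w$ almost everywhere. It follows that
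$$\tfrac12\big(w(x+\varepsilon)+w(x-\varepsilon)\big)\le w(x)\cosh\varepsilon\le w(x)/\gamma .$$
So $\gamma^tw(\log(S_t/K))$ is a supermartingale while $m_t=0$. If the drift is zero until expiry, immediate exercise is therefore optimal whenever $S_t\le K/2$.

Divide time into $N'=\lfloor N/2\rfloor$ cycles of $2T$ days, with zero drift after the last cycle. We count days from the start of a cycle and write $K_0$ for the price on its first day. In every cycle, $m_t=-20$ for $t<T/2$. The *test options* are those issued on days $u<T/4$. They expire within the cycle. Put $k=\min(\lfloor\log_2M\rfloor,N')$. We use $2^k$ candidates, repeating some if necessary.

**The first term of (a).** In a cycle of variant 0, the drift is zero from day $T/2$ on. In variant 1 it stays at $-20$ until day $T$ and is zero afterwards. Let $E_1$ be the event that $S_t/K_0$ lies

- in $[0.9,1.1]$ for $t\le T/4$,
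- in $[1/8,1.1]$ for $T/4\le t\le T/2$, and
- in $[1/8,1/4]$ for $T/2\le t\le3T/4$.

By Donsker's theorem, $\mathbb P_0(E_1)\ge c$. Up to day $3T/4$, the likelihood ratio of variant 1 to variant 0 is $\exp(-20(X_{3T/4}-X_{T/2})+O(1))$. It is bounded below on $E_1$.

Fix a test option $u$, and let $\tau\le u+T$ be its exercise day. Replacing $\infty$ by $u+T$ can only help the learner. Let $V$ be the Snell envelope of $g_u$, and let $A$ be the increasing part of its Doob decomposition. The expected loss relative to optimal exercise is
$$\mathbb E[V(\tau)-g_u(\tau)+A(\tau)].$$

In variant 0, on $E_1$, we have $S_t\le S_u/3$ for $T/2\le t<3T/4$. Thus $V=g_u$ on such a day and at both possible next prices. By (4), $A$ grows by at least $c/T$ on each of these days. The loss is at least $c\,\mathbb P_0(E_1,\tau\ge3T/4)$.

In variant 1, on $E_1$, we have $S_t/S_u\in[1/10,2]$ for $u\le t<3T/4$. We claim that $V(t)-g_u(t)\ge c$ on these days.

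- If $S_t\le S_u$, wait until the price falls below $S_u/20$ or until day $T$. By Doob's inequality the expected wait is at least $cT$, so (4) gives a gain of at least $c$.
- If $S_t>S_u$, then $g_u(t)=0$, while $S_T\le S_u/2$ has conditional probability at least $c$.

The loss in variant 1 is thus at least $c\,\mathbb P_1(E_1,\tau<3T/4)$. By the bound on the likelihood ratio, the two losses sum to at least $c$.

Give the first $k$ cycles independent, uniformly random variants, and give the others variant 0. As candidates take an optimal policy for each of the $2^k$ resulting markets. These policies are functions of prices alone, so they reveal nothing further. The variant of a cycle is independent of the prices before it. Relative to the candidate for the true market, each test option in the first $k$ cycles loses at least $c$ on average, and no option has negative expected loss. Some market therefore has
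$$\mathrm{Reg}\ge ckT\ge c\min(n,T\log M).$$

**The second term of (a).** We now use a single market. When $T/2\le t<T$ and $S_t/K_0\in[1/20,1/3]$, choose $m_t$ so that the left side of (4) vanishes for $K=K_0$. This gives $|m_t|\le11$. In all other cases with $t\ge T/2$, put $m_t=0$. Then $\gamma^tw(\log(S_t/K_0))$ is still a supermartingale from day $T/2$ to the end of the cycle.

Let $E_2$ be the event that $S_t\ge K_0/20$ for all $t\le T/2$ and that $S_{T/2}/K_0\in[1/10,1/4]$. Consider a test option with $S_u=K_0$. By (4), it has an optimal policy that waits until the price falls below $K_0/20$ or until day $T/2$. On $E_2$ this policy has two optimal continuations:

- The *early* one exercises on day $T/2$.
- The *late* one exercises on the first later day $\sigma$ with $S_\sigma/K_0\notin[1/20,1/3]$, capped at $T$.

The early one is optimal by the supermartingale property. The late one has the same value, because the payoff is a martingale on $[T/2,\sigma]$. For all other options, and off $E_2$, let both follow a common optimal policy.

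The late policy's payoff minus the early policy's payoff in one cycle is
$$Z=\mathbb I_{E_2}\Big(\sum_{u<T/4,\ S_u=K_0}\gamma^{-u}\Big)\Big[\gamma^\sigma\Big(1-\frac{S_\sigma}{K_0}\Big)-\gamma^{T/2}\Big(1-\frac{S_{T/2}}{K_0}\Big)\Big].$$
These variables are centered, independent and identically distributed across cycles.

On $E_2$, the bracket is an increment of a bounded martingale with variance at least $c/T$ per day, run for an expected time of at least $cT$. Its conditional second moment is at least $c$, and hence so is its conditional mean absolute value.

Next, for each even $u\in[T/8,T/4)$ we have $\mathbb P(S_u=K_0,E_2)\ge c/\sqrt T$. Indeed, a path returning to $K_0$ on day $u$ has $(1-400/T)^{u/2}\ge c$ times its probability under the simple random walk. The local central limit theorem and the reflection principle then give probability at least $c/\sqrt T$ of returning without falling below $K_0/20$. From there, the rest of $E_2$ has probability at least $c$ by Donsker's theorem. Summing over $u$ gives $\mathbb E|Z|\ge c\sqrt T$.

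Split the cycles into $k$ nearly equal groups. Let the $2^k$ candidates choose early or late separately in each group. Every candidate is optimal, so the learner's expected payoff is at most that of the candidate that always chooses early. By symmetrization and Khintchine's inequality,
$$\mathrm{Reg}\ge\sum_{\text{groups}}\mathbb E\Big(\sum_{\text{cycles in the group}}Z\Big)_+\ge ck\sqrt{N'/k}\ \mathbb E|Z|\ge c\sqrt{nk}.$$
Together with the first bound, this proves (a).

**Part (b).** Use the last construction, keeping only the test option $u=0$ of each cycle. Now $\mathbb E|Z|\ge c$, so the total regret over the $N$ options is at least $c\sqrt{Nk}$.

**Part (c).** Let the $\xi_t$ be independent standard normal variables, and let $m_t=m$ be constant. The two candidates exercise on days $u+T/2$ and $u+T$. Their expected payoffs are $e^{-\rho/2}\alpha(m)$ and $e^{-\rho}\beta(m)$, where
$$\alpha(m)=\mathbb E\big(1-e^{m/2+\xi/\sqrt2}\big)_+,\qquad\beta(m)=\mathbb E\big(1-e^{m+\xi}\big)_+ .$$
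The smooth function $\beta/\alpha$ exceeds one at $m=-1/2$, by Jensen's inequality, and tends to one as $m\to-\infty$. Hence there is $m_0$ at which it exceeds one and has nonzero derivative. Put $\rho=2\log(\beta(m_0)/\alpha(m_0))$, and choose $\kappa_0\ge20$ large enough to cover this $\rho$ and all drifts near $m_0$.

The difference of the two expected payoffs has a simple zero at $m_0$. For a small constant $c_2\le1/2$, the drifts $m_0\pm c_2/\sqrt N$ therefore favor different candidates, by at least $c/\sqrt N$ per option.

The relative entropy between the two laws of $n$ returns is $2c_2^2$, so their total variation distance is at most $1/2$. Averaged over the two drifts, each choice of the selector is thus wrong with probability at least $1/4$. The payoffs of option $u$ are independent of $\mathcal F_u$. For one of the two drifts it follows that $\mathrm{Reg}\ge cn/\sqrt N$. ∎
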